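# Two Iterations Suffice: Minimax Sample and Batch Complexity of RLHF under KL-constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many comparisons, and how many rounds of collecting them, are needed for reinforcement learning from human feedback (RLHF) in the KL-regularized contextual bandit with a $d$-dimensional linear reward. Xiong et al. (2024) reach accuracy $\epsilon$ with $\tilde O(d^2/(\gamma^2\epsilon^2))$ comparisons in $\tilde O(d)$ batches, where $1/\gamma$ is exponential in the norm bound $B$ on the reward parameter. Later sequential methods give $\tilde O(d^2/(\eta\epsilon))$, where $\eta$ is the KL coefficient. We show that a single batch of $\tilde O(\min\{d/(\eta\epsilon),d^2/\epsilon^2\})$ comparisons is enough, with no coverage assumption and no factor $1/\gamma$.

We then determine the minimax sample complexity for every number $T$ of batches. For $\epsilon\le\eta/900$ it is $\tilde\Theta(d_T/(\eta\epsilon))$, where
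$$
d_1=\min\Big\{d,\ \frac{B^2e^{1/\eta}}{\eta\epsilon}\Big\},\qquad d_T=\min\Big\{d,\ B^2e^{1/\eta}+\frac{B^2}{\eta\epsilon}\Big\}\quad(T\ge2).\tag{1}
$$
A second iteration can therefore save a polynomial factor in high dimension, and further iterations save at most logarithmic factors.

## 1 Introduction

Iterative RLHF alternates between collecting human comparisons and updating a policy. It consumes two resources: the comparisons themselves, and the rounds of deployment in which they are gathered. Xiong et al. (2024) analyzed both in the KL-regularized contextual bandit. Their main online guarantee (Theorem 3 there) uses about $d$ batches, each of size $d/(\gamma^2\epsilon^2)$, where $\gamma=1/(2+e^B+e^{-B})$.

Later work showed that the KL penalty improves $1/\epsilon^2$ to $1/\epsilon$. Without a coverage condition, however, those bounds are quadratic in $d$ or exponential in $1/\eta$. They also leave open how the sample complexity depends on the number of batches. Our contributions are as follows.

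- In Section 3 we attain $\tilde O(\min\{d/(\eta\epsilon),d^2/\epsilon^2\})$ with one batch, so every pair is chosen before any label is seen.
- In Section 4 we give dimension-free guarantees for one and two batches. The second batch turns the product of $e^{1/\eta}$ and $1/(\eta\epsilon)$ into a sum.
- In Section 5 we prove matching lower bounds, both for fully sequential learners and for one-batch learners.

The table omits logarithmic factors. Its second and third rows are regret bounds, specialized to linear rewards and converted to sample complexities.

| Result | Comparisons | Batches |
|---|---|---|
| Xiong et al. (2024) | $d^2/(\gamma^2\epsilon^2)$ | $d$ |
| Optimism (Wu et al., 2026; Wang et al., 2026) | at best $d^2/(\eta\epsilon)$ | one per comparison |
| Greedy sampling (Wang et al., 2026) | $e^{O(1/\eta)}d/\epsilon$ | one per comparison |
| Theorem 1 | $\min\{d/(\eta\epsilon),d^2/\epsilon^2\}$ | 1 |
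| Theorem 3, upper and lower bounds | $d_T/(\eta\epsilon)$ for $\epsilon\le\eta/900$ | any $T$ |

### 1.1 Related Work

**Fast rates under KL regularization.** Zhao et al. (2024) proved a $1/\epsilon$ rate, together with a lower bound linear in the metric entropy. Their two-stage method pays additively for a coverage coefficient, and Section 4 adopts their idea of an on-policy second stage. Zhao et al. (2025) removed coverage through optimism, paying the product of eluder dimension and metric entropy. Wu et al. (2025, 2026) and Wang et al. (2026) treat preference feedback. With reward feedback, Foster et al. (2025) obtain a fast rate quadratic in $d$, and Ji et al. (2026) obtain nearly optimal regret for multi-armed bandits.

**Experimental design.** Zanette et al. (2021) showed that nonadaptive exploration suffices for unregularized linear contextual bandits with reward feedback. Our design routine is a version of their planner. For preferences, Kim et al. (2026) use a G-optimal design to converge in two rounds, and Han et al. (2026) choose pairs by a trace criterion.

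**Techniques.** Pairwise choices have been used to drive Markov chains by Sanborn and Griffiths (2007) and Fotakis et al. (2022). Liu et al. (2022) construct a walk with discrete steps that preserves a Gaussian law. Our analysis uses the entropy dissipation argument of Miclo (1997), and it bounds a score at a random time, as Balasubramanian et al. (2022) do for Langevin sampling. We control the bias of an optimized policy through a KL divergence, following Russo and Zou (2016). The observation that distribution shift can affect bias and variance unequally appears in Ma et al. (2023).

## 2 Formulation and Existing Guarantees

### 2.1 Formulation of Batch RLHF

Prompts $x$ are drawn from an unknown distribution $d_0$. Responses lie in a finite set $\mathcal A$, whose size never enters our bounds. We use the reward model of Xiong et al. (2024, Section 2.1).

**Assumption 1.** The reward is $r^*(x,a)=\langle\theta^*,\phi(x,a)\rangle\in[0,1]$, where $\phi(x,a)\in\mathbb R^d$, $\|\phi(x,a)\|\le1$ and $\|\theta^*\|\le B$. Without loss of generality $B\ge1$.

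Let $Z(x)=\{\phi(x,a)-\phi(x,a'):a,a'\in\mathcal A\}$. Comparing a pair with feature difference $z$ returns an independent label $y\in\{\pm1\}$ with $\mathbb P(y=1)=\sigma(\langle\theta^*,z\rangle)$, where $\sigma(t)=1/(1+e^{-t})$.

At a fixed prompt, write $J_r(\pi)=\mathbb E_\pi r-\eta\,\mathrm{KL}(\pi\|\pi_0)$, where $\pi_0$ is the reference policy. Its maximizer is the Gibbs policy $\pi_r\propto\pi_0e^{r/\eta}$, and substitution gives
$$
J_r(\pi_r)-J_r(\pi)=\eta\,\mathrm{KL}(\pi\|\pi_r).\tag{2}
$$
The objective is $J(\pi)=\mathbb E_{x\sim d_0}J_{r^*}(\pi(\cdot|x))$, with maximizer $\pi^*=\pi_{r^*}$. Put $\Lambda=e^{1/\eta}$, so that $\pi_0/\Lambda\le\pi^*\le\Lambda\pi_0$.

The learner knows $\phi,\pi_0,\eta$ and $B$. In each batch it sees fresh i.i.d. prompts, chooses one pair of responses for each, and then receives the labels. Let $n_T^*$ be the least total number of comparisons with which a learner using at most $T$ batches can guarantee $\mathbb E[J(\pi^*)-J(\hat\pi)]\le\epsilon$ on every instance satisfying Assumption 1.

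**Notation.** We write $\|z\|_C^2=z^\top Cz$, $w_C(x)=\max_{z\in Z(x)}\|z\|_C^2$ and $\phi(x,\pi)=\mathbb E_{a\sim\pi}\phi(x,a)$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. A random vector inside a divergence stands for its law.

### 2.2 The Limits of Confidence Ellipsoids

The usual analysis bounds the error of the maximum likelihood estimator (MLE) in all directions at once. This costs a factor $d$ in the squared error, and exploration costs another.

A KL-regularized policy cannot search freely for the worst direction, so directionwise control should suffice. But the directionwise MLE bounds of Jun et al. (2021) need a warm-up of order $d^2$, and Mason et al. (2022) give evidence that the bias of the MLE is responsible. We therefore use a different estimator.

### 2.3 Preliminary

**Policy improvement in a trust region.** Let $M\ge1$, and let $\mu$ be a policy with the same support as $\pi_0$. At each prompt, define $\mathrm{TR}(\theta,\mu,M)$ as the maximizer of $J_{\hat r}$ over $\{\pi:\mu/M\le\pi\le M\mu\}$, where $\hat r=\langle\theta,\phi\rangle$.

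**Lemma 1.** Fix a prompt and let $\hat\pi=\mathrm{TR}(\theta,\mu,M)$. For any reward $r$, any $\pi$ in the trust region and any constant $c$, the error $\psi=\hat r-r$ satisfies
$$
J_r(\pi)-J_r(\hat\pi)+\eta\,\mathrm{KL}(\pi\|\hat\pi)\le\mathbb E_{\hat\pi}\psi-\mathbb E_\pi\psi,\tag{3}
$$
$$
J_r(\pi)-J_r(\hat\pi)\le\frac{\mathbb E_{\hat\pi}(\psi-c)^2+\mathbb E_\pi(\psi-c)^2}{2\eta}.\tag{4}
$$

**One comparison, one step of a random walk.** Fix a positive definite matrix $C$. Given a state $\vartheta\in\mathbb R^d$ and a labelled difference $(z,y)$, put $h=\|z\|_C$ and $g=\langle\vartheta,z\rangle$. The update $\mathrm{Step}_C$ does nothing if $z=0$. Otherwise it makes one of two moves, chosen by a fair coin.

- *Metropolis move.* With probability $\frac12\min\{1,e^{-yg-h^2/2}\}$, replace $\vartheta$ by $\vartheta+yCz$.
- *Reset move.* If $|g|>7$, draw $g'$ uniformly from $[-1,1]$ and replace $\vartheta$ by $\vartheta+(g'-g)Cz/h^2$.

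The Metropolis move preserves $N(\theta^*,C)$ although $\theta^*$ is unknown, because the label supplies the missing factor in detailed balance. The reset move handles states where the sigmoid saturates. The next lemma shows that the drop in relative entropy controls the error of the walk in the queried direction.

**Lemma 2.** Let $0<\rho\le1$, $0<\alpha\le\rho/2$, $\iota=e^{-\rho/\alpha}$ and $c_0=2\cdot10^7$. Suppose $H=\mathrm{KL}(\vartheta\|N(\theta^*,C))<\infty$. With $\xi\sim N(0,\rho I)$ independent of $\vartheta$, define
$$
X=C^{-1/2}(\vartheta-\theta^*),\qquad s=\mathbb E[X-\xi/\rho\mid X+\xi].
$$

(a) Fix a feature difference $z$ with $\|z\|_C^2\le\alpha$. Let $H'$ be the divergence after applying $\mathrm{Step}_C$ with a fresh label for $z$. Then $\mathbb E\langle s,C^{1/2}z\rangle^2\le c_0(H-H'+\iota)$.

(b) $\rho\,\mathbb E\|s\|^2\le4H$.

(c) If $\Gamma\succeq\rho I$ and $G\sim N(0,\Gamma)$ is independent of $X$, then $\mathrm{KL}(X+G\|N(0,I+\Gamma))\le\frac12\mathbb E\|s\|^2_{(I+\Gamma)^{-1}}$.

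Both lemmas are proved in Appendix D. Appendix E lists the standard facts (F1)–(F5) used in the proofs.

## 3 One-Batch Learning with Planned Exploration

### 3.1 Setup

The learner receives prompts $x_1,\dots,x_n$ and a confidence level $\delta\le1/2$. Set
$$
L=\lceil\log_2(2nB^2/\delta^2)\rceil,\quad\rho=1/L,\quad\alpha=1/L^2,\quad m=\lfloor n/(2L)\rfloor,\quad C_0=I/n.
$$
Assume $n\ge2L$, and form $L$ disjoint blocks of $2m$ indices.

### 3.2 Algorithm

For an index set $S$, the routine $\mathrm{Design}(S,C)$ starts from $V=\rho C^{-1}$ and visits $l\in S$ in increasing order. If $w_C(x_l)\le\alpha$, it picks $z_l\in\arg\max_{z\in Z(x_l)}\|z\|_{V^{-1}}$. Otherwise it picks $z_l=0$. It then adds $z_lz_l^\top$ to $V$. The routine reads no labels.

**Algorithm 1 (one batch).**

1. *Plan.* For each epoch $j=1,\dots,L$, let $S$ be block $j$ and draw $N$ uniformly from $\{0,\dots,m-1\}$.
   - Repeat $N$ times: run $\mathrm{Design}(S,C_{j-1})$, draw $l$ uniformly from $S$, schedule a pair with difference $z_l$ at $x_l$, and delete $l$ from $S$.
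   - Run $\mathrm{Design}(S,C_{j-1})$ once more. With its final matrix $V$, set $C_j=(1+\rho)C_{j-1}+4c_0V^{-1}$.
2. *Label.* Submit all scheduled pairs together. The remaining prompts get arbitrary pairs, whose labels are ignored.
3. *Estimate.* Draw $\vartheta\sim N(0,C_0)$. For $j=1,\dots,L$, apply $\mathrm{Step}_{C_{j-1}}$ to the comparisons of epoch $j$ in their scheduled order, then add independent $N(0,C_j-C_{j-1})$ noise. Call the result $\hat\theta$.
4. *Output* $\hat\pi=\mathrm{TR}(\hat\theta,\pi_0,\Lambda)$.

Each epoch roughly halves the expected divergence between the state and a Gaussian centered at $\theta^*$. The design keeps the variance of that Gaussian small at most prompts.

### 3.3 Main Results: One Batch Gives a Rate Linear in the Dimension

**Theorem 1.** Under Assumption 1, for every $\eta>0$, Algorithm 1 satisfies with probability at least $1-\delta$
$$
J(\pi^*)-J(\hat\pi)+\eta\,\mathbb E_{x\sim d_0}\mathrm{KL}(\pi^*\|\hat\pi)\lesssim\frac{dL^5}{n}+\min\Big\{\frac{dL^4}{\eta n},\frac{dL^2}{\sqrt n}\Big\}.
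$$
The left side never exceeds $4$. For $\eta,\epsilon\le1$, accuracy $\epsilon$ is thus reached with $\tilde O(\min\{d/(\eta\epsilon),d^2/\epsilon^2\})$ comparisons, where $\tilde O$ hides powers of $\log(dB/(\epsilon\delta))$.

The proof is in Appendix A.

**Comparison with the iterative guarantee.** The left side is the quantity controlled by Theorem 3 of Xiong et al. (2024), including its extra KL term. Their theorem shows that some iterate is good, whereas Theorem 1 specifies the policy. Neither the pairs nor $\hat\theta$ depend on $\eta$ or $\pi_0$, so both can be chosen after labelling.

**Computation.** Planning makes $O(n^2)$ maximizations of a quadratic form over response pairs. Xiong et al. instead maximize uncertainty over log-linear policies. We do not claim that our maximization is tractable for language models. Our output may also lie outside the log-linear class, because of the trust region.

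## 4 Iterative Learning with On-Policy Sampling

### 4.1 Setup

When $d$ is very large, the norm bound $B$ limits the complexity of the reward. One can then sample responses from $\pi_0$, at the risk that errors are magnified by the density ratio $\Lambda$. Errors below a uniform threshold are not magnified, so we need an estimator that rarely exceeds that threshold. In this section $\eta,\epsilon\le1$, and each batch has size $n\ge2$.

### 4.2 Algorithm

**Algorithm 2, $\mathrm{Iterate}(\mu,M,\tau)$, for $0<\tau\le1$.**

1. At each of $n$ fresh prompts, compare two independent responses from $\mu$.
2. Set $C=\tau^2I/(32\log n)$. Draw $\vartheta\sim N(0,C)$, and draw $N$ uniformly from $\{0,\dots,n-1\}$.
3. Apply $\mathrm{Step}_C$ to the first $N$ comparisons, then add independent $N(0,C)$ noise to get $\hat\theta$.
4. Output $\mathrm{TR}(\hat\theta,\mu,M)$.

**Proposition 1.** Let $z$ be a fresh difference drawn as in step 1, and put $W=\langle\hat\theta-\theta^*,z\rangle$. Then
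$$
\mathbb E\big[W^2\mathbf 1\{|W|>\tau\}\big]\lesssim\frac{B^2\log n}{\tau^2n}.
$$

### 4.3 Main Results: A Second Batch Turns a Product into a Sum

**Theorem 2.** Let Assumption 1 hold and put $\tau_0=\sqrt{\eta\epsilon/2}$.

(i) The one-batch policy $\hat\pi=\mathrm{Iterate}(\pi_0,\Lambda,\tau_0)$ satisfies
$$
\mathbb E[J(\pi^*)-J(\hat\pi)]\le\frac\epsilon2+O\Big(\frac{B^2\log n}{n}\cdot\frac{\Lambda}{\eta^2\epsilon}\Big).
$$

(ii) Let $\hat\pi_1=\mathrm{Iterate}(\pi_0,e^2\Lambda,\eta)$ and $\hat\pi_2=\mathrm{Iterate}(\hat\pi_1,e^4,\tau_0)$. Then
$$
\mathbb E[J(\pi^*)-J(\hat\pi_2)]\le\frac\epsilon2+O\Big(\frac{B^2\log n}{n}\Big(\frac{\Lambda}{\eta^3}+\frac1{\eta^2\epsilon}\Big)\Big).
$$

Both statements of this section are proved in Appendix B.

**What the second batch buys.** In (ii), the factor $\Lambda$ is paid only at the coarse precision $\eta$. That precision brings the sampling policy within a constant density ratio of a nearly optimal policy. The fine precision $\tau_0$ is then reached under a bounded distribution shift.

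## 5 Minimax Optimality: Further Iterations Do Not Help

**Theorem 3.** Let $d\ge4$, $B\ge2$, $\eta\le1/2$ and $\epsilon\le1/200$. Suppose that $\epsilon\le\eta/900$ or $d\le e^{1/(4\eta)}$. Then for every $T\ge1$, with $d_T$ as in (1),
$$
n_T^*=\tilde\Theta\Big(\min\Big\{\frac{d_T}{\eta\epsilon},\frac{d_T^2}{\epsilon^2}\Big\}\Big).
$$
The hidden factors are fixed powers of $\log(d_TB/\epsilon)$. The lower bounds hold even when $d_0$ is known.

The proof is in Appendix C.

**When iteration helps.** Up to logarithms, the worst-case saving from iteration is $d_1/d_2$. It equals one when $d\le B^2\Lambda+B^2/(\eta\epsilon)$, and then a single batch matches fully sequential learning. For larger $d$ it can be polynomial. For example, take $B=2$, $\eta=1/\log(1/\epsilon)$ and $d\ge\epsilon^{-3}$. As $\epsilon\to0$, one batch needs $\tilde\Theta(\epsilon^{-3})$ comparisons and two batches need $\tilde\Theta(\epsilon^{-2})$.

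## 6 Conclusion

In the range of Theorem 3, two batches attain the minimax sample complexity of KL-regularized RLHF with linear rewards, and (1) shows when one batch does. These are worst-case statements, so more iterations may still help on particular instances. We have not optimized constants or logarithms. We also leave open the sharp rate when both $\epsilon>\eta/900$ and $d>e^{1/(4\eta)}$, although the upper bounds remain valid there.

## A Proof of One-Batch Learning

The *plan* consists of the prompts and all random draws in step 1 of Algorithm 1. It determines the scheduled pairs and $C_0,\dots,C_L$. In this appendix $\iota=e^{-L}$.

**Lemma 3.** Let $\mathcal H_j$ be the divergence from the conditional law of $\vartheta$ after epoch $j$, given the plan, to $N(\theta^*,C_j)$. Then $\mathbb E\mathcal H_L\le\delta^2/2$.

*Proof.* Fix an epoch $j$, write $C=C_{j-1}$, and condition on the prompts and the earlier planning. For the analysis, continue the deletions for $m$ steps regardless of $N$. This gives sets $S_0\supset\dots\supset S_m$ independent of $N$.

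Let $H_i$ be the divergence to $N(\theta^*,C)$ of the law obtained after the first $i$ steps, so that $H_0=\mathcal H_{j-1}$. This law is determined by the first $i$ deletions. Planning reads no label and no prompt is used twice, so for $i\le N$ it is the actual conditional law given the plan. Lemma 2(a) implies $H_i\le H_0+m\iota$.

Suppose $N=i$. Let $V$ and $(z_l)$ come from $\mathrm{Design}(S_i,C)$, and put $\zeta_l=C^{1/2}z_l$. In the coordinates of Lemma 2, the added noise has covariance $\Gamma=\rho I+4c_0\tilde V^{-1}$, where
$$
\tilde V=C^{1/2}VC^{1/2}=\rho I+\sum_{l\in S_i}\zeta_l\zeta_l^\top.
$$
Since $(I+\Gamma)^{-1}\preceq\tilde V/(4c_0)$, Lemma 2 bounds the divergence after the noise by
$$
\frac1{8c_0}\Big(\rho\,\mathbb E\|s\|^2+\sum_{l\in S_i}\mathbb E\langle s,\zeta_l\rangle^2\Big)\le\frac{H_i}{2c_0}+\frac m4\big(H_i-\mathbb E_iH_{i+1}+\iota\big).
$$
Here $\mathbb E_i$ averages over the next deletion, which is uniform on $S_i$. We also used $|S_i|\le2m$ and the nonnegativity of the last bracket.

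Averaging over $i\in\{0,\dots,m-1\}$ and telescoping gives $\mathbb E\mathcal H_j\le\frac12(\mathbb E\mathcal H_{j-1}+m\iota)$. Since $\mathcal H_0\le nB^2/2$,
$$
\mathbb E\mathcal H_L\le2^{-L}nB^2/2+m\iota\le2^{-L}nB^2\le\delta^2/2.\qquad\square
$$

**Lemma 4.** Let $U_j=\mathbb E_{x\sim d_0}\min\{\alpha,w_{C_j}(x)\}$. With probability at least $1-\delta/4$, $U_L\lesssim dL^3/n$.

*Proof.* Consider the last call of Design in epoch $j$, and condition on $C=C_{j-1}$ and on its index set. That set has more than $m\ge n/(4L)$ elements. It was drawn independently of the prompts, so its prompts are still i.i.d.

Let $V_l$ be the matrix just before index $l$ is visited, and put
$$
b_l=\|z_l\|^2_{V_l^{-1}}=\mathbf 1\{w_C(x_l)\le\alpha\}\,w_{V_l^{-1}}(x_l)\le\alpha/\rho\le1.
$$
The determinant formula for rank-one updates gives
$$
\sum_lb_l\le2\sum_l\log(1+b_l)=2\log\frac{\det V}{\det(\rho C^{-1})}\le2d\log(1+n).
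$$
Let $\bar b_l$ be the mean of $b_l$ given the earlier prompts. Since $e^{-b}\le1-b/2$ on $[0,1]$, we have $\mathbb E\exp\sum_l(\bar b_l/2-b_l)\le1$. With probability at least $1-\delta/(4L)$, therefore,
$$
\sum_l\bar b_l\le4d\log(1+n)+2\log(4L/\delta)\lesssim dL.
$$
As $V\succeq V_l$, it follows that $\mathbb E_x[\mathbf 1\{w_C(x)\le\alpha\}w_{V^{-1}}(x)]\lesssim dL^2/n$. At every prompt,
$$
\min\{\alpha,w_{C_j}\}\le(1+\rho)\min\{\alpha,w_C\}+4c_0\mathbf 1\{w_C\le\alpha\}w_{V^{-1}}.
$$
Hence $U_j\le(1+\rho)U_{j-1}+O(dL^2/n)$. A union bound over the epochs finishes the proof, because $U_0\le4/n$ and $(1+\rho)^L\le e$. $\square$

*Proof of Theorem 1.* By Lemma 3 and Pinsker's inequality, we may assume that $\hat\theta\sim N(\theta^*,C_L)$ given the plan, at a cost of $\delta/2$ in probability. Fix a plan in the event of Lemma 4. Write $C=C_L$, $U=U_L$ and $\hat\theta-\theta^*=C^{1/2}X$, with $X$ standard Gaussian.

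By (2), the quantity to be bounded is $\mathbb E_x\mathcal G_x$, where $\mathcal G_x=\eta\mathrm{KL}(\hat\pi\|\pi^*)+\eta\mathrm{KL}(\pi^*\|\hat\pi)$. Both policies lie within a factor $\Lambda$ of $\pi_0$, so $\mathcal G_x\le4$. Call $x$ *good* if $w_C(x)\le\alpha$. The other prompts contribute at most $4U/\alpha\lesssim dL^5/n$. By (3),
$$
\mathcal G_x\le\langle C^{1/2}X,\phi(x,\hat\pi)-\phi(x,\pi^*)\rangle.\tag{5}
$$
Put $t=\log(8/\delta)\lesssim L$.

*Slow rate.* By (5), good prompts contribute at most $\|X\|\sqrt U$. By (F4), with probability at least $1-\delta/8$ this is at most $(\sqrt d+\sqrt{2t})\sqrt U\lesssim dL^2/\sqrt n$.

*Fast rate.* Define
$$
F_x(X)=\log\mathbb E_{a\sim\pi^*}\exp\Big(\frac2\eta\langle C^{1/2}X,\phi(x,a)-\phi(x,\pi^*)\rangle\Big).
$$
By (F1), the right side of (5) is at most $\frac\eta2(\mathrm{KL}(\hat\pi\|\pi^*)+F_x)$, so $\mathcal G_x\le\eta F_x$. Jensen's inequality gives $\mathbb E_XF_x\le2w_C(x)/\eta^2$.

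Let $\pi'$ be the tilt of $\pi^*$ by the exponential above. Then $F_x=\mathrm{KL}(\pi^*\|\pi')$, and Pinsker's inequality gives
$$
\|\nabla F_x\|=\frac2\eta\|\phi(x,\pi')-\phi(x,\pi^*)\|_C\le\frac2\eta\sqrt{w_C(x)}\,\mathrm{TV}(\pi',\pi^*)\le\frac{\sqrt{2w_C(x)F_x}}\eta.
$$
Let $F=\mathbb E_x[\mathbf 1\{x\text{ good}\}F_x]$. By Cauchy–Schwarz, $\|\nabla F\|\le\sqrt{2UF}/\eta$. Thus $\sqrt F$ is $(\sqrt{U/2}/\eta)$-Lipschitz, and its mean is at most $\sqrt{2U}/\eta$. By (F4), with probability at least $1-\delta/8$,
$$
\eta F\le(4+2t)U/\eta\lesssim dL^4/(\eta n).
$$
The failure probabilities sum to $\delta$. $\square$

## B Proof of Iterative Learning

*Proof of Proposition 1.* Use Lemma 2 with $\rho=1$ and $\alpha=\tau^2/(8\log n)$. Every difference has $\|z\|\le2$, so $\|z\|_C^2\le\alpha\le1/5$. Also $\iota\le1/n$.

Let $H_i$ be the divergence to $N(\theta^*,C)$ after $i$ steps, given $z_1,\dots,z_i$. Then $H_0\le16B^2\log n/\tau^2$. Given $N=i$, the difference $z_{i+1}$ is independent of $\hat\theta$, so it may serve as the fresh $z$.

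Condition on $z_1,\dots,z_{i+1}$. If $z=0$ then $W=0$ and the bound below is trivial. Otherwise write $C^{1/2}z=h\mathbf e$ with $\|\mathbf e\|=1$. Then $W$ has the law of $h\langle X+\xi,\mathbf e\rangle$. Apply Lemma 2(c) in dimension one to $\langle X,\mathbf e\rangle$, with $\Gamma=1$. The one-dimensional version of $s$ is a conditional expectation of $\langle s,\mathbf e\rangle$, so
$$
\mathrm{KL}(W\|N(0,2h^2))\le\tfrac14\mathbb E\langle s,\mathbf e\rangle^2.
$$
Under $N(0,2h^2)$, the variable $\exp\big(W^2\mathbf 1\{|W|>\tau\}/(8h^2)\big)$ has mean at most $1+\sqrt2e^{-\tau^2/(8h^2)}\le1+\sqrt2/n$. By (F1) and Lemma 2(a),
$$
\mathbb E[W^2\mathbf 1\{|W|>\tau\}]\le2h^2\mathbb E\langle s,\mathbf e\rangle^2+3/n\le2c_0(H_i-H_{i+1}+\iota)+3/n.
$$
Averaging over the differences and over $i$ gives the bound $2c_0(H_0/n+\iota)+3/n$. $\square$

*Proof of Theorem 2.* Consider one call of $\mathrm{Iterate}(\mu,M,\tau)$ and one prompt. Let $\psi=\langle\hat\theta-\theta^*,\phi\rangle$, and let $c$ be a median of $\psi$ under $\mu$. Split $\psi-c=\psi_1+\psi_2$, where $\psi_2=(\psi-c)\mathbf 1\{|\psi-c|>\tau\}$.

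For each $a$, a response $a'\sim\mu$ satisfies $|\psi(a)-\psi(a')|\ge|\psi(a)-c|$ with probability at least $1/2$. Proposition 1 therefore gives
$$
\mathbb E\,\mathbb E_x\mathbb E_\mu\psi_2^2\lesssim\frac{B^2\log n}{\tau^2n}.\tag{6}
$$
Let $\pi$ be any policy in the trust region. Since $(\psi-c)^2\le\tau^2+\psi_2^2$ and $\pi,\hat\pi\le M\mu$, inequalities (4) and (6) yield
$$
\mathbb E[J(\pi)-J(\hat\pi)]\le\frac{\tau^2}\eta+O\Big(\frac{MB^2\log n}{\eta\tau^2n}\Big).\tag{7}
$$
Taking $\pi=\pi^*$ proves (i).

For (ii), take $\psi_1,\psi_2$ from the first batch, and let $\tilde\pi$ be the Gibbs policy of $r^*+\psi_1$. As $|\psi_1|\le\eta$, we have $e^{-2}\le\tilde\pi/\pi^*\le e^2$. So $\tilde\pi$ lies in the first trust region. Applying (2) and (4) with $r=r^*+\psi_1$ gives, at each prompt,
$$
\eta\,\mathrm{KL}(\hat\pi_1\|\tilde\pi)\le\frac{e^2\Lambda}\eta\mathbb E_{\pi_0}\psi_2^2.
$$
Put $f=\hat\pi_1/\tilde\pi$ and $\pi^\dagger=f\pi^*/\mathbb E_{\pi^*}f$. Since $e^{-2}\le\mathbb E_{\pi^*}f\le e^2$, the policy $\pi^\dagger$ lies in the second trust region. By (F2),
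$$
\mathrm{KL}(\pi^\dagger\|\pi^*)=\frac{\mathrm{Ent}_{\pi^*}f}{\mathbb E_{\pi^*}f}\le e^4\,\mathrm{Ent}_{\tilde\pi}f=e^4\,\mathrm{KL}(\hat\pi_1\|\tilde\pi).
$$
With (2) and (6), this shows $\mathbb E[J(\pi^*)-J(\pi^\dagger)]\lesssim\Lambda B^2\log n/(\eta^3n)$. Now condition on the first batch and apply (7) to the second with $\pi=\pi^\dagger$. $\square$

## C Proof of Minimax Optimality

We use the inequality $\mathrm{KL}(\mathrm{Ber}(\sigma(u))\|\mathrm{Ber}(\sigma(u')))\le(u-u')^2/8$, which follows from $\sigma'\le1/4$.

**Lemma 5.** Let $S,k\ge1$ and $K\ge2$ be integers, and let $0<p\le1$ and $b>0$. Suppose that
$$
SkK\le d,\qquad kb\le1,\qquad kb\sqrt S\le B,\qquad\ell:=b/\eta-\log(K-1)\ge0.
$$
If $n\le SK/(2pb^2)$, then every learner, with any number of batches, has expected suboptimality at least $pk\eta\min\{\ell,\ell^2\}/40$ on some instance.

*Proof.* There are prompts $x\in[S]$, each of probability $p/S$, and one further prompt with zero features. Responses are words $a\in[K]^k$, and $\pi_0$ is uniform. For orthonormal vectors $\mathbf e_{x,j,i}$ and $v\in[K]^{S\times k}$, set
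$$
\phi(x,a)=k^{-1/2}\sum_j\mathbf e_{x,j,a_j},\qquad\theta_v=b\sqrt k\sum_{x,j}\mathbf e_{x,j,v_{xj}}.
$$
The reward is $b$ times the number of correct letters, and $\|\theta_v\|=kb\sqrt S$. So Assumption 1 holds.

The policy $\pi^*(\cdot|x)$ is a product distribution in which each letter is correct with probability $\sigma(\ell)$. Hence $\mathrm{KL}(\hat\pi\|\pi^*)$ is at least the sum of the divergences of the marginals. Say that $(x,j)$ *succeeds* if $\hat\pi(\cdot|x)$ gives the correct $j$th letter probability above $1/2$. A failure contributes at least
$$
\mathrm{KL}(\mathrm{Ber}(\tfrac12)\|\mathrm{Ber}(\sigma(\ell)))=\log\cosh(\ell/2)\ge\min\{\ell,\ell^2\}/10.
$$

Fix $(x,j)$ and the other entries of $v$. Let $P_i$ be the law of the interaction when $v_{xj}=i$, and let $P_0$ be its law when that term is deleted from $\theta_v$. Prompt $x$ occurs $np/S$ times in expectation. Each comparison there has a different logit under $P_i$ for at most two values of $i$, and the difference is at most $b$. The chain rule gives $\sum_i\mathrm{KL}(P_0\|P_i)\le npb^2/(4S)$.

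The success events for different $i$ are disjoint. By Pinsker's inequality, the average success probability is at most $1/K+\sqrt{npb^2/(8SK)}\le3/4$. Averaging over $v$ and using (2) proves the claim. $\square$

*Proof of Theorem 3.*

**Upper bounds.** If $d_T=d$, apply Theorem 1 with accuracy $\epsilon/2$ and $\delta=\epsilon/8$. If $d_T<d$, then $d_T\ge\Lambda$, so $1/\eta\le\log d_T$ and the minimum in the theorem is its first term. Theorem 2(i) then gives the bound for $T=1$, and Theorem 2(ii) gives it for $T\ge2$.

**Lower bounds for every $T$.** Put $D=\min\{d,B^2\Lambda\}\ge4$ and $D'=\min\{d,B^2/(\eta\epsilon)\}$, so that $d_2\le D+D'$. We apply Lemma 5 three times.

*(a) Suppose $\eta\log D\le1/4$.* Take
$$
S=1,\quad b=\max\{2\eta\log D,400\epsilon/D\},\quad k=\lceil100\epsilon/b\rceil,\quad K=\lfloor D/k\rfloor,\quad p=100\epsilon/(kb).
$$
Then $k\le D/4+1\le D/2$, $kb\le100\epsilon+b\le1$ and $\ell\ge b/(2\eta)\ge1$. The suboptimality in Lemma 5 is at least $pkb/80>\epsilon$. Since $Kk\ge D/2$,
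$$
n_T^*\ge\frac D{400\epsilon b}\gtrsim\min\Big\{\frac D{\eta\epsilon\log D},\frac{D^2}{\epsilon^2}\Big\}.
$$
This settles the case $d\le e^{1/(4\eta)}$, where $D=d=d_T$. From now on assume $\epsilon\le\eta/900$.

*(b) Suppose $\eta\log D>1/4$.* Take $k=b=1$, $K=\min\{d,\lfloor\Lambda/e\rfloor+1\}$, $S=\min\{\lfloor d/K\rfloor,\lfloor B^2\rfloor\}$ and $p=50\epsilon/\eta$. Then $\ell\ge1$, the suboptimality exceeds $\epsilon$, and $SK\gtrsim D$. Hence
$$
n_T^*\gtrsim D\eta/\epsilon\gtrsim D/(\eta\epsilon\log^2D).
$$

*(c)* Take $k=p=1$, $K=2$, $b=30\sqrt{\eta\epsilon}\le\eta$ and $S=\min\{\lfloor d/2\rfloor,\lfloor B^2/b^2\rfloor\}$. The suboptimality is at least $b^2/(40\eta)>\epsilon$, so $n_T^*\gtrsim D'/(\eta\epsilon)$.

Together these give $n_T^*\gtrsim d_2/(\eta\epsilon\log^2d_2)$.

**Lower bound for $T=1$.** Keep $b=30\sqrt{\eta\epsilon}$, and set
$$
G=\min\{\lfloor\Lambda\rfloor,\lfloor d/2\rfloor\},\qquad S=\min\{\lfloor d/(2G)\rfloor,\lfloor B^2/b^2\rfloor\}.
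$$
Then $SG\gtrsim d_1$ and $G(S+1)\le d$. Prompts are uniform on $[S]$, and $\pi_0$ is uniform on responses $(g,i)\in[G]\times\{\pm1\}$. For a hidden group $g^*$ and signs $v\in\{\pm1\}^S$, use orthonormal vectors to define
$$
\phi(x,(g,i))=\frac{\mathbf e_g+i\,\mathbf e_{x,g}}{\sqrt2},\qquad\theta^*=\sqrt2\Big((1-\eta)\mathbf e_{g^*}+\frac b2\sum_xv_x\mathbf e_{x,g^*}\Big).
$$
The reward is $\mathbf 1\{g=g^*\}(1-\eta+iv_xb/2)\in[0,1]$, and $\|\theta^*\|^2\le2+B^2/2\le B^2$.

Since $G\le\Lambda$, the policy $\pi^*$ gives group $g^*$ mass at least $1/(1+e)\ge1/4$. Therefore
$$
\pi^*(g^*,v_x|x)-\pi^*(g^*,-v_x|x)\ge\tfrac14\tanh\frac b{2\eta}\ge\frac b{10\eta}.
$$
If $\hat\pi(g^*,v_x|x)\le\hat\pi(g^*,-v_x|x)$, then (2) and Pinsker's inequality give a loss of at least $b^2/(200\eta)$ at $x$.

Let $N_{x,g}$ be the expected number of comparisons at $x$ that involve group $g$. With one batch, $N_{x,g}$ does not depend on $(g^*,v)$, and $\sum_{x,g}N_{x,g}\le2n$. Flipping $v_x$ changes each affected logit by at most $2b$, so the two laws have divergence at most $N_{x,g^*}b^2/2$.

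If $n\le SG/(2b^2)$, their total variation distance is at most $1/2$ on average over $(x,g^*,v)$. The wrong ordering then has average probability at least $1/4$, and the expected suboptimality is at least $b^2/(800\eta)>\epsilon$. Hence $n_1^*\gtrsim d_1/(\eta\epsilon)$. $\square$

## D Technical Lemma Proofs

*Proof of Lemma 1.* On the support of $\pi_0$,
$$
J_{\hat r}(\pi)=J_{\hat r}(\hat\pi)+\langle\nabla J_{\hat r}(\hat\pi),\pi-\hat\pi\rangle-\eta\,\mathrm{KL}(\pi\|\hat\pi).
$$
The inner product is nonpositive, because $\hat\pi$ is optimal over a convex set containing $\pi$. Substituting $\hat r=r+\psi$ gives (3). By Cauchy–Schwarz,
$$
\mathbb E_{\hat\pi}\psi-\mathbb E_\pi\psi\le\Big(\sum_a(\sqrt{\hat\pi}-\sqrt\pi)^2\Big)^{1/2}\Big(2\sum_a(\hat\pi+\pi)(\psi-c)^2\Big)^{1/2}.
$$
The first sum is at most $\mathrm{KL}(\pi\|\hat\pi)$. The inequality $\sqrt{ab}\le\eta a+b/(4\eta)$ now gives (4). $\square$

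We prove Lemma 2(a) by reduction to one dimension. Let $\varphi$ be the standard normal density, and let $f\varphi$ be a probability density with $H(f)=\int f\log f\,\varphi<\infty$. Fix $|u|\le1$ and $h>0$ with $h^2\le\rho/2$. Define
$$
D(t)=\big(\sqrt{f(t+h)}-\sqrt{f(t)}\big)^2,\qquad\omega(t)=\min\{\varphi(t),\varphi(t+h)\},
$$
$$
\mathcal W=\int D(t)(1+h^2t^2)\,\omega(t)\,dt.
$$
The one-dimensional step acts on $t$, with $g=u+ht$ and $\mathbb P(y=1)=\sigma(u)$. An accepted Metropolis move sends $t$ to $t+yh$, and a reset sends it to $(g'-u)/h$.

**Lemma 6.** If one step lowers $H(f)$ by $\Delta$, then $\mathcal W\le1312\,(2\Delta+e^{-9/h^2})$.

*Proof.* Let $\Delta_M$ and $\Delta_R$ be the decreases under the two moves. Convexity gives $2\Delta\ge\Delta_M+\Delta_R$.

*Metropolis move.* Let $P$ be its kernel. We have $\sigma(u)e^{-u}=\sigma(-u)$ and $\varphi(t+h)/\varphi(t)=e^{-ht-h^2/2}$. Hence
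$$
\varphi(t)P(t,t+h)=\tfrac12\min\{\sigma(u)\varphi(t),\sigma(-u)\varphi(t+h)\}=\varphi(t+h)P(t+h,t).
$$
So $P$ is reversible for $\varphi$, and the new density is $(Pf)\varphi$. The displayed quantity is at least $\omega(t)/8$, and $P(t,t)\ge1/2$. By (F2),
$$
\Delta_M=\int\mathrm{Ent}_{P(t,\cdot)}(f)\,\varphi\ge\int\mathrm{Var}_{P(t,\cdot)}(\sqrt f)\,\varphi\ge\int P(t,t)P(t,t+h)D\varphi\ge\frac1{16}\int D\omega.
$$

*Reset move.* Let $O=\{t:|u+ht|>7\}$, $q=\int_Of\varphi$ and $A=\int_Ot^2f\varphi$. On $O$ we have $|t|>6/h$, so $A\ge36q/h^2$.

Write the density of the reset location as $k\varphi$. It equals $h/2$ on an interval where $|t|\le2/h$, so $k\le e^{2/h^2}$. The new density ratio is $f'=f\mathbf 1_{O^c}+qk$. On $O^c$, convexity gives $f'\log f'\le f\log f+qk(1+\log f')$. By Jensen's inequality, $\int(\log f')k\varphi\le\log\int f'k\varphi\le2/h^2$. Hence
$$
H(f')\le\int_{O^c}f\log f\,\varphi+3q/h^2\le\int_{O^c}f\log f\,\varphi+A/12.
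$$
On $O$, use $f\log f\ge ft^2/4-e^{t^2/4-1}$ and $\int_Oe^{t^2/4-1}\varphi\le e^{-9/h^2}$. This gives $\Delta_R\ge A/6-e^{-9/h^2}$.

*Combination.* The region $|ht|\le9$ contributes at most $82\int D\omega\le1312\Delta_M$ to $\mathcal W$. If $|ht|>9$, then both $t$ and $t+h$ lie in $O$, and $1+h^2t^2\le t^2\le2(t+h)^2$. Since $D\omega\le f(t)\varphi(t)+f(t+h)\varphi(t+h)$, this region contributes at most $3A\le18(\Delta_R+e^{-9/h^2})$. $\square$

**Lemma 7.** Let $X$ have density $f\varphi$, let $\xi\sim N(0,\rho)$ be independent, and put $Y=X+\xi$. Then
$$
h^2\,\mathbb E\big(\mathbb E[X-\xi/\rho\mid Y]\big)^2\le5184\,\mathcal W+2e^{-\rho/h^2}.
$$

*Proof.* Put $v=\rho/(1+\rho)$ and $\bar y=(1-v)Y$. Then $v\ge\rho/2\ge h^2$ and $X-\xi/\rho=(X-\bar y)/v$.

Let $\mathbb E_0$ refer to the case $f\equiv1$, and let $q(t,y)$ be the joint density of $(X,Y)$ in that case. Under $\mathbb E_0$, the law of $X$ given $Y$ is $N(\bar y,v)$. Condition on $\mathcal F=\sigma(Y,X\bmod h)$. Then $X$ lies on a lattice $t_k=t_0+kh$, with weights $p_k\propto e^{-(t_k-\bar y)^2/(2v)}$ under $\mathbb E_0$. Its true weights are $f(t_k)p_k/\bar f$, where $\bar f=\sum_kf(t_k)p_k$. Let $\bar t=\sum_kt_kp_k$.

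*Step 1: the lattice mean.* Poisson summation gives
$$
\sum_ke^{-(t_k-\bar y)^2/(2v)}=\frac{\sqrt{2\pi v}}h\Big(1+2\sum_{j\ge1}e^{-2\pi^2j^2v/h^2}\cos\frac{2\pi j(\bar y-t_0)}h\Big).
$$
The logarithmic derivative of the left side in $\bar y$ is $(\bar t-\bar y)/v$. Since $v/h^2\ge1$,
$$
|\bar t-\bar y|\le\frac{13v}he^{-2\pi^2v/h^2}\le\frac vhe^{-v/h^2}\le h.\tag{8}
$$

*Step 2: tail sums.* Let $A_k=\sum_{j>k}(t_j-\bar t)p_j=\sum_{j\le k}(\bar t-t_j)p_j$. We claim that
$$
|A_k|\le b(t_k,Y)\min\{p_k,p_{k+1}\},\qquad\text{where }b(t,Y)=9(|t-\bar y|+v/h).\tag{9}
$$
Suppose $t_k+h/2\ge\bar y$, so that the minimum is $p_{k+1}$. By (8), $|t_j-\bar t|\le3(t_j-\bar y)$ for $j>k$. For $j\ge k+2$,
$$
p_{j-1}/p_j=e^{h(t_j-\bar y-h/2)/v}\ge1+h(t_j-\bar y)/(2v),
$$
so $(t_j-\bar y)p_j\le(2v/h)(p_{j-1}-p_j)$. Telescoping gives $|A_k|\le3(t_{k+1}-\bar y+2v/h)p_{k+1}$, which implies (9) because $h\le v/h$. The case $t_k+h/2<\bar y$ follows by reflection from the second formula for $A_k$.

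*Step 3: summation by parts.* We have
$$
\bar f\cdot(\mathbb E[X|\mathcal F]-\bar t)=\sum_k\big(f(t_{k+1})-f(t_k)\big)A_k.
$$
The sums converge absolutely almost surely, by (9) and because $H(f)<\infty$ implies $\mathbb E|X|<\infty$. Factor each difference of $f$ into a difference and a sum of square roots. By (9) and Cauchy–Schwarz, the square of the right side is at most
$$
4\bar f\sum_kD(t_k)\,b(t_k,Y)^2\min\{p_k,p_{k+1}\}.
$$
On $\mathcal F$, the true law has density $\bar f$ with respect to the reference law. Therefore
$$
\mathbb E(\mathbb E[X|\mathcal F]-\bar t)^2\le4\iint D(t)\,b(t,y)^2\min\{q(t,y),q(t+h,y)\}\,dy\,dt.\tag{10}
$$

*Step 4: integration.* For $t'\in\{t,t+h\}$ and $Y=t'+\xi$,
$$
t-\bar y=vt-(1-v)(t'-t)-(1-v)\xi.
$$
Its second moment is at most $2v^2t^2+2h^2+v\le2v^2t^2+3v^2/h^2$. Hence
$$
\int b(t,y)^2q(t',y)\,dy\le648(v/h)^2(1+h^2t^2)\varphi(t').
$$
Taking the smaller of the two bounds shows that (10) is at most $2592(v/h)^2\mathcal W$. Together with (8), this gives
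$$
(h/v)^2\,\mathbb E(\mathbb E[X|\mathcal F]-\bar y)^2\le5184\,\mathcal W+2e^{-2v/h^2}.
$$
Jensen's inequality replaces $\mathcal F$ by $Y$, and $2v\ge\rho$. $\square$

*Proof of Lemma 2.* (a) The case $z=0$ is trivial. Otherwise write $C^{1/2}z=h\mathbf e$ with $\|\mathbf e\|=1$, and put $u=\langle\theta^*,z\rangle\in[-1,1]$.

The update fixes the component $X_\perp$ orthogonal to $\mathbf e$ and applies the one-dimensional step to $\langle X,\mathbf e\rangle$. By the chain rule, $H-H'$ is the mean of the one-dimensional decrease $\Delta$ given $X_\perp$.

By Jensen's inequality, additionally conditioning on $X_\perp$ and $\xi_\perp$ in the definition of $\langle s,\mathbf e\rangle$ can only increase its second moment. Applying Lemmas 6 and 7 conditionally gives
$$
h^2\mathbb E\langle s,\mathbf e\rangle^2\le5184\cdot1312\,\big(2(H-H')+\iota\big)+2\iota\le c_0(H-H'+\iota).
$$
The last step uses $2(H-H')+\iota\ge0$, which also follows from Lemma 6.

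(b) Put $Y=X+\xi$ and $v=\rho/(1+\rho)$, so that $s=(\mathbb E[X|Y]-(1-v)Y)/v$. If $X$ were standard Gaussian, its law given $Y$ would be $N((1-v)Y,vI)$. By (F1) with a linear function, the divergence from the true conditional law to this Gaussian is at least $v\|s\|^2/2$. By the chain rule, its mean is at most $H$. Finally, $v\ge\rho/2$.

(c) Write $G=\xi+\xi'$ with an independent $\xi'\sim N(0,\Gamma-\rho I)$. Let $p$ be the density of $Y'=X+G$, and let $p_0$ be that of $N(0,I+\Gamma)$. Applying (F5) to $\xi$ and to $G$ gives
$$
\mathbb E[s|Y']=\mathbb E[X-\xi/\rho\mid Y']=Y'+(I+\Gamma)\nabla\log p(Y')=(I+\Gamma)\nabla\log\frac p{p_0}(Y').
$$
The claim follows from (F3) and Jensen's inequality. $\square$

## E Technical Lemmas

Facts (F1)–(F4) are standard; see Boucheron et al. (2013). For $f\ge0$, write $\mathrm{Ent}_Pf=\mathbb E_P[f\log f]-\mathbb E_Pf\log\mathbb E_Pf$.

**(F1) Divergence inequalities.** We have $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$. Both $2\,\mathrm{TV}(P,Q)^2$ and $\sum(\sqrt P-\sqrt Q)^2$ are at most $\mathrm{KL}(P\|Q)$.

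**(F2) Entropy.** We have $\mathrm{Ent}_Pf\ge\mathrm{Var}_P\sqrt f$. Indeed, when $\mathbb E_Pf=1$, Jensen's inequality gives $\mathrm{Ent}_Pf\ge-2\log\mathbb E_P\sqrt f\ge1-(\mathbb E_P\sqrt f)^2$.

If $P\le MQ$, then $\mathrm{Ent}_Pf\le M\,\mathrm{Ent}_Qf$ (Holley and Stroock, 1987). This holds because $\mathrm{Ent}_Pf=\inf_{t>0}\mathbb E_P[f\log(f/t)-f+t]$ and the integrand is nonnegative.

**(F3) Gaussian log-Sobolev inequality.** If $p_0$ is the density of $N(0,\Sigma)$ and $p$ is a smooth positive density, then $\mathrm{KL}(p\|p_0)\le\frac12\mathbb E_p\|\nabla\log(p/p_0)\|_\Sigma^2$.

**(F4) Gaussian concentration.** If $F$ is $a$-Lipschitz and $X$ is standard Gaussian, then $\mathbb P(F(X)>\mathbb EF(X)+a\sqrt{2t})\le e^{-t}$.

**(F5) Tweedie's formula.** If $G\sim N(0,\Gamma)$ is independent of $X$, with $\Gamma$ positive definite, then the density $p$ of $X+G$ satisfies $\nabla\log p(X+G)=-\Gamma^{-1}\mathbb E[G\mid X+G]$. This follows by differentiating the convolution.
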